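# First-Order Methods Beyond Monotonicity: a Classification of Quadratic Assumptions for Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative comonotonicity and its star version, the weak Minty condition, are the standard assumptions for analyzing extragradient-type methods on non-monotone problems. We ask how far they can be weakened. We consider unconstrained Lipschitz equations, deterministic first-order methods, and *every* relaxation of monotonicity given by homogeneous quadratic inequalities in $x-y$ and $F(x)-F(y)$.

Such an assumption admits a dimension-independent convergence rate if and only if it excludes two kinds of linear maps: $x\mapsto-\lambda x$ and $(x_1,x_2)\mapsto(\lambda x_2,0)$, where $\lambda>0$. For $m$ inequalities, we find the optimal rate up to a factor depending only on $m$. It is given by an explicit integral, and direct sums of scaled planar rotations attain it. For infinitely many inequalities, the same formula holds up to replacing the budget $N$ by $N^4$ and a logarithmic factor.

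We also prove that negative comonotonicity is necessary within this family in two situations: when the method has constant coefficients and finite memory, and, in its star form, when the inequalities are assumed only relative to a solution.

## 1. Introduction

Min-max problems and smooth games lead to the problem

$$\text{find } x^*\in\mathbb R^d \text{ such that } F(x^*)=0,\tag{VIP}$$

where $F:\mathbb R^d\to\mathbb R^d$ is Lipschitz. Such problems are intractable without further structure (Daskalakis et al., 2021), while monotonicity often fails in applications. A common compromise is *$\rho$-negative comonotonicity*:

$$\langle F(x)-F(y),x-y\rangle\ge-\rho\|F(x)-F(y)\|^2.\tag{1}$$

When (1) is required only for $y=x^*$, it is called $\rho$-star-negative comonotonicity, or the weak Minty condition (Diakonikolas et al., 2021).

Gorbunov et al. (2023) identify these as the weakest conditions known to permit an analysis of extragradient-type methods, and they ask how much non-monotonicity the conditions capture. Their computer-generated worst cases for the proximal point method are planar rotations. They also note that (1) rules out separated solutions. This suggests three questions:

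1. What is the weakest assumption of this kind under which first-order methods work?
2. Are rotations always essentially the worst case?
3. Can any workable assumption of this kind allow separated solutions?

We answer them for all quadratic relaxations of monotonicity, defined next.

### 1.1. Preliminaries

Write $\Delta x=x-y$ and $\Delta F=F(x)-F(y)$. A *quadratic assumption* consists of $L>0$ and a finite or infinite family $\mathcal Q\subset\mathbb R^3$. It requires

$$\|\Delta F\|\le L\|\Delta x\|,\qquad a\|\Delta x\|^2+2b\langle\Delta F,\Delta x\rangle+c\|\Delta F\|^2\ge0\quad\forall(a,b,c)\in\mathcal Q.\tag{2}$$

**Throughout, the assumption relaxes monotonicity:** every $L$-Lipschitz monotone operator satisfies (2). Let $\mathcal F$ be the class of operators, in all finite dimensions, that satisfy (2) for all $x,y$.

For $N\ge1$, let $\varepsilon_N$ be the infimum of the numbers $\varepsilon$ with the following property. In every dimension, some deterministic method with $N$ evaluations of $F$ outputs $\hat x$ with $\|F(\hat x)\|\le\varepsilon R$, whenever $F\in\mathcal F$ has a zero within distance $R$ of $x^0$. The method knows $L,\mathcal Q,x^0,R$. By translation and scaling, $\varepsilon_N$ does not depend on $x^0$ or $R$. The assumption is *tractable* if $\varepsilon_N\to0$.

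The results are expressed through the closed set

$$S=\{\zeta\in\mathbb C:\ |\zeta|\ge1/L,\ \ a|\zeta|^2-2b\operatorname{Re}\zeta+c\ge0\ \ \forall(a,b,c)\in\mathcal Q\}.$$

For $\gamma\ge0$, put $r(\gamma)=\operatorname{dist}(\gamma,S)$. Let $\gamma_{\max}$ be the first zero of $r$, or $+\infty$ if there is none. For $0\le\gamma<\gamma_{\max}$ and real $N\ge1$, define

$$I(\gamma)=\int_0^\gamma\frac{dt}{r(t)},\qquad \Gamma(N)=\frac1L+I^{-1}(\ln N).\tag{3}$$

Informally, $\Gamma(N)$ is the largest proximal stepsize that $N$ evaluations can simulate.

A *repeller* is a map $x\mapsto-\lambda x$, and a *shear* is a map $(x_1,x_2)\mapsto(\lambda x_2,0)$, with $\lambda>0$. A *rotation problem* is an operator $A(x-x^*)$, where $A$ is orthogonally equivalent to a direct sum of scaled planar rotations and a zero block.

### 1.2. Related Work

**Guarantees under particular assumptions.** For monotone operators the optimal residual is of order $L/N$ (Yoon & Ryu, 2021). Lee & Kim (2021) obtain this order under (1) with fixed $\rho L<1/2$, and Pethick et al. (2022) treat the star version in the same range. Alacaoglu et al. (2024) reach $\rho L<1$ for both versions through inexact resolvents. Bi (2026) shows that optimistic gradient also converges in that range. Proximal methods have been analyzed under interaction dominance (Grimmer et al., 2023) and semimonotonicity (Evens et al., 2023). Each of these works treats a specific sufficient condition. We know of no earlier classification of all conditions of the form (2).

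**Spectral and geometric viewpoints.** For linear equations, potential theory relates complexity to the spectrum (Nemirovski, 1992; Nevanlinna, 1993). Azizian et al. (2020) and Shugart & Altschuler (2025) apply this approach to games and variational inequalities, and our lower bound follows it. The set $S$ is an inverted scaled relative graph (Ryu et al., 2022). Performance estimation can handle the inequalities (2), but they need not be interpolation conditions, even for monotone Lipschitz operators (Ryu et al., 2020). Our bounds do not require interpolation.

**Continuation.** Extending a resolvent from one stepsize to a nearby one by a contraction is classical in monotone operator theory. Gaponenko (1986) nests such iterations numerically, and Chaffey et al. (2023) use continuation with scaled relative graphs to prove stability. We count the evaluations that continuation needs and show how to make this count optimal for finite $\mathcal Q$.

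### 1.3. Contributions

All statements concern the setting of Section 1.1.

⋄ **A dichotomy.** An assumption is tractable if and only if $\mathcal F$ contains no repeller and no shear (Theorem 4.2). Under every tractable assumption, an isolated solution is the only solution (Corollary 4.3).

⋄ **The optimal rate for every finite system.** If $|\mathcal Q|=m$, then

$$\frac1{14\,\Gamma(N)}\le\varepsilon_N\le\frac{C^{m+1}}{\Gamma(N)}$$

for an absolute constant $C$, uniformly in the coefficients (Theorems 3.4 and 4.1). The lower bound already holds for rotation problems.

⋄ **One method for all assumptions.** For arbitrary $\mathcal Q$, the same lower bound holds, and an explicit nested extragradient method gives $\varepsilon_N\le(3+\log_2N)/\Gamma(N^{1/4})$ (Theorem 3.2). Thus any accuracy that $N$ evaluations guarantee on the rotation problems in $\mathcal F$ is guaranteed on all of $\mathcal F$ by $N^4$ evaluations, up to a logarithmic factor.

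⋄ **Necessity of negative comonotonicity.** A convergent constant-coefficient, finite-memory method exists if and only if the assumption excludes repellers and implies (1) for some finite $\rho$ (Theorem 5.1). If the inequalities in $\mathcal Q$ are imposed only at $y=x^*$, tractability forces the weak Minty condition with $\rho L$ bounded by an absolute constant (Theorem 5.2).

**Table 1.** Examples, all with $L$-Lipschitz $F$. Constants are absolute, except in the last row, where they depend on $\theta$ and $s=\sqrt{1-\theta^2}$.

| Assumption | Order of $\varepsilon_N$ | Convergent constant-coefficient method? |
|---|---|---|
| (1) with $0\le\rho L<1$ | $L/(1+(1-\rho L)N)$ | yes |
| (1) with $\rho L\ge1$ | $L$ | no |
| (1) with $\rho L\ge1$, and $\langle\Delta F,\Delta x\rangle\ge-\eta\lVert\Delta x\rVert^2$ with $0<\rho\eta<1$ | $L/((1-\rho\eta)N)$ for large $N$ | yes |
| $\langle\Delta F,\Delta x\rangle\ge-\theta\lVert\Delta F\rVert\lVert\Delta x\rVert$ with $0<\theta<1$ | between $LN^{-s}$ and $LN^{-s/4}\log 2N$ | no |

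## 2. A Closer Look at Quadratic Assumptions

From now on we rescale so that $L=1$. Let $\Omega=\mathbb C\setminus S$. We first put (2) in a normal form.

**Lemma 2.1.**

(i) *The set $\Omega$ is the union of the open discs with center $\gamma\ge0$ and radius $r(\gamma)$. A pair $x,y$ satisfies (2) if and only if*

$$\|\Delta x+\gamma\Delta F\|\ge r(\gamma)\|\Delta F\|\qquad\forall\gamma\ge0.\tag{4}$$

(ii) *The function $r$ is 1-Lipschitz and $r(0)=1$. The function $I$ maps $[0,\gamma_{\max})$ onto $[0,\infty)$, and $\Gamma(tN)\le t\,\Gamma(N)$ for $t,N\ge1$.*

(iii) *$\mathcal F$ contains a repeller if and only if $\gamma_{\max}<\infty$. It contains a shear if and only if $r$ is bounded.*

*Proof.* (i) Constant operators are monotone, so $a\ge0$ for every triple. Hence pairs with $\Delta F=0$ satisfy both (2) and (4). For any other pair, choose $\zeta\in\mathbb C$ with

$$\operatorname{Re}\zeta=-\frac{\langle\Delta F,\Delta x\rangle}{\|\Delta F\|^2},\qquad|\zeta|=\frac{\|\Delta x\|}{\|\Delta F\|}.$$

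Then (2) says that $\zeta\in S$, and $\|\Delta x+\gamma\Delta F\|=|\gamma-\zeta|\,\|\Delta F\|$ for real $\gamma$.

Monotone scaled rotations show that $S\supset\{\operatorname{Re}\zeta\le0,\ |\zeta|\ge1\}$. Each inequality therefore excludes nothing, a disc with real center, or a half-plane $\{\operatorname{Re}\zeta>\rho\}$ with $\rho\ge0$. An excluded disc with negative center avoids $(-\infty,-1]$, so it lies in the unit disc. An excluded half-plane is a union of discs with positive centers. This proves (i).

(ii) The first two claims are immediate. The integral diverges because $r(\gamma)\le1+\gamma$ and $r(\gamma)\le\gamma_{\max}-\gamma$. The first of these bounds also gives $d\Gamma/d\ln N\le\Gamma$.

(iii) The map $-x/\gamma$ belongs to $\mathcal F$ exactly when $\gamma\in S$. For a shear, the minimum of $\|\Delta x+\gamma\Delta F\|/\|\Delta F\|$ is $1/\lambda$ for every $\gamma$. Hence it belongs to $\mathcal F$ exactly when $\sup r\le1/\lambda$. ∎

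Identify $\mathbb R^2$ with $\mathbb C$. The map $x\mapsto zx$ lies in $\mathcal F$ exactly when $z$ belongs to the compact set

$$K=\{0\}\cup\{-1/\zeta:\zeta\in S\}.$$

The class $\mathcal F$ is closed under direct sums, translations, and orthogonal changes of coordinates.

The assumption can also be checked on Jacobians.

**Proposition 2.2.** *A continuously differentiable $F$ belongs to $\mathcal F$ if and only if the following holds for every $x$ and every $\gamma\ge0$ with $r(\gamma)>0$: the matrix $\mathrm{Id}+\gamma\nabla F(x)$ is invertible and*

$$\|\nabla F(x)(\mathrm{Id}+\gamma\nabla F(x))^{-1}\|\le1/r(\gamma).$$

*Proof.* Necessity follows by letting $y\to x$ in (4). Conversely, the condition gives $\|(\mathrm{Id}+\gamma\nabla F)^{-1}\|\le1+\gamma/r(\gamma)$. By Hadamard's theorem, a $C^1$ self-map of $\mathbb R^d$ with uniformly bounded inverse Jacobians is a diffeomorphism. Thus $F\circ(\mathrm{Id}+\gamma F)^{-1}$ is defined on $\mathbb R^d$ and is $1/r(\gamma)$-Lipschitz, which is (4). ∎

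Norms cannot be replaced by eigenvalues here. The matrix $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ passes the eigenvalue test in Theorem 2.2 of Gorbunov et al. (2023), yet it violates (1) when $t>2+2\rho$.

**The examples of Table 1.** Under (1) with $\rho<1$, we have $r^2=\gamma^2-2\rho\gamma+1$. Integration gives

$$\Gamma(N)=1+\rho+\frac{(1-\rho)N}2-\frac{1+\rho}{2N}.$$

For $\rho\ge1$, we have $\gamma_{\max}=1$. In the third row,

$$r^2=\gamma^2+\min\{1-2\eta\gamma,\ \rho/\eta-2\rho\gamma\},\qquad \Gamma(N)\sim\frac{(1-\rho\eta)N}{2(1+\eta)}.$$

The last row is equivalent to the infinite family $\|\Delta x+\gamma\Delta F\|^2\ge s^2\gamma^2\|\Delta F\|^2$, $\gamma>0$. It has $r(\gamma)=s\gamma$ for $\gamma\ge1/\theta$, and it does not imply (1) for any $\rho$.

## 3. Nested Extragradient Method

A *$\gamma$-solver* is a procedure that receives a target $w$ and a pair $(x,F(x))$. For every $F\in\mathcal F$, it returns a pair $(x^+,F(x^+))$ with

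$$\|x^++\gamma F(x^+)-w\|\le\tfrac14\|x+\gamma F(x)-w\|.$$

Let $T(\gamma)$ be the least number of evaluations that a $\gamma$-solver needs. Taking $x^+=w$ gives $T(0)\le1$.

### 3.1. Arbitrary Assumptions

**Lemma 3.1.** *If $0\le\delta\le r(\gamma)/5$, then $T(\gamma+\delta)\le2T(\gamma)$.*

*Proof.* Let $e=x+(\gamma+\delta)F(x)-w$. Run the $\gamma$-solver with target $w-\delta F(x)$. Its initial residual is $e$, so its final residual $e^+$ has norm at most $\|e\|/4$. By (4),

$$r(\gamma)\|F(x^+)-F(x)\|\le\|e^+-e\|\le\tfrac54\|e\|.$$

The new residual for stepsize $\gamma+\delta$ is $e^++\delta(F(x^+)-F(x))$. Its norm is at most $\|e\|/2$. Doing this twice proves the claim. ∎

In particular, $T(\gamma)<\infty$ for $\gamma<\gamma_{\max}$. For these $\gamma$, (4) gives

$$\|\Delta x\|\le(1+\gamma/r(\gamma))\,\|\Delta x+\gamma\Delta F\|.$$

Repeating the solver therefore converges to a solution of $x+\gamma F(x)=w$, and $\mathrm{Id}+\gamma F$ is a homeomorphism of $\mathbb R^d$.

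Set $\gamma_0=0$, $\delta_j=r(\gamma_j)/5$ and $\gamma_{j+1}=\gamma_j+\delta_j$. Since $r$ is 1-Lipschitz, all $\gamma_j$ are smaller than $\gamma_{\max}$, and

$$r\le\tfrac65r(\gamma_j)\ \text{ on }[\gamma_j,\gamma_{j+1}],\qquad I(\gamma_{j+1})-I(\gamma_j)\ge\ln\tfrac65.\tag{5}$$

Start from $y^0=x^0$. Obtain $y^{n+1}$ from $y^n$ by one run of a $\gamma_{n+1}$-solver with target $x^0$. With the solvers of Lemma 3.1, this unrolls to $x^1=x^0$ and

$$x^{k+1}=x^0-\sum_{j=0}^{\lfloor\log_2k\rfloor-1}\delta_j\,F\big(x^{2^j\lfloor k/2^j\rfloor}\big),\qquad y^n=x^{2^{n+1}}.\tag{NEG}$$

The point $y^1$ is one extragradient step (Korpelevich, 1976). Each further level applies the same two-step pattern to the previous level.

**Theorem 3.2.** *Let $F\in\mathcal F$, $F(x^*)=0$ and $\|x^0-x^*\|\le R$. For any choice of solvers,*

$$\|F(y^n)\|\le\frac{2R}{r(\gamma_n)}.\tag{6}$$

*Consequently, $\varepsilon_N\le(3+\log_2N)/\Gamma(N^{1/4})$.*

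*Proof.* We show by induction that $\|y^n+\gamma_nF(y^n)-x^0\|\le R$. This holds for $n=0$. If it holds for $n$, then (4) applied to $y^n,x^*$ gives (6). Replacing $\gamma_n$ by $\gamma_{n+1}$ increases the residual by at most $\delta_n\|F(y^n)\|\le2R/5$. The next solver run brings it below $R$ again.

Let $M_n=\max_{j\le n}r(\gamma_j)\ge1$. The best of $y^0,\dots,y^n$ has $\|F\|\le2R/M_n$. By Lemma 3.1, these points cost at most $2^{n+1}-1$ evaluations. Choose $n+1=\lfloor\log_2(N+1)\rfloor$. Using (5), the inequality $(6/5)^4\ge2$, and Lemma 2.1(ii),

$$\Big(1+\frac{n+1}5\Big)M_n\ge1+\gamma_{n+1}\ge\Gamma(2^{(n+1)/4})\ge2^{-1/4}\,\Gamma(N^{1/4}).$$

Since $n+1\le1+\log_2N$, the claim follows. ∎

### 3.2. Finitely Many Inequalities

Lemma 3.1 loses a constant factor on every short step. The next lemma covers any distance inside one excluded disc and loses a constant factor only once. Its proof combines error feedback (Stich & Karimireddy, 2020) with a recursion in the spirit of recursive regularization (Allen-Zhu, 2018).

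**Lemma 3.3.** *Suppose the open disc with diameter $(\alpha,\beta)$ lies in $\Omega$. Let $\gamma<\gamma'$ belong to $(\alpha,\beta)\cap[0,\gamma_{\max})$. Then*

$$T(\gamma')\le256\,\kappa\,T(\gamma),\qquad\kappa=\frac{(\gamma'-\alpha)(\beta-\gamma)}{(\gamma-\alpha)(\beta-\gamma')}.$$

*Proof.* **Change of variables.** Parametrize the graph of $F$ by $u=x+\gamma F(x)\in\mathbb R^d$, and put

$$Y(u)=\frac{\gamma-\alpha}{\beta-\alpha}(x+\beta F(x)),\qquad\text{so that}\qquad u-Y(u)=\frac{\beta-\gamma}{\beta-\alpha}(x+\alpha F(x)).$$

The hypothesis on the disc gives $\langle\Delta x+\alpha\Delta F,\Delta x+\beta\Delta F\rangle\ge0$. Hence

$$\langle\Delta Y,\Delta u\rangle\ge\|\Delta Y\|^2.\tag{7}$$

A direct computation gives

$$x+\gamma'F(x)=\frac{\beta-\gamma'}{\beta-\gamma}\big(u+(\kappa-1)Y(u)\big).$$

Call one run of the $\gamma$-solver a *move*. It takes a known point $u$ at least four times closer to any chosen target and reveals $Y$ at the new point. Let $\tau(s)$ be the number of moves needed to reduce $\|u+sY(u)-w\|$ by a factor of four, for any $w$. It suffices to prove $\tau(s)\le256(1+s)$.

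By (7), $\|\Delta u+s\Delta Y\|\ge\|\Delta Y\|$ for $s\ge0$. Five applications of the proof of Lemma 3.1 give $\tau(s)\le32$ for $s\le1$.

Now let $s>1$. The map $\mathrm{Id}+sY$ is strongly monotone and Lipschitz, so some $u^*$ satisfies $u^*+sY(u^*)=w$. Define

$$E_t(u)=\|u-u^*+t(Y(u)-Y(u^*))\|.$$

By (7), $E_0\le E_{s/8}\le E_s\le8E_{s/8}$. Let $u_0$ be the starting point and $E=E_s(u_0)$. We need a point with $E_s\le E/4$.

**Step 1: locating $u^*$.** Set $v_0=u_0$ and

$$g_i=Y(u_i)+\frac{u_i-w}s,\qquad v_{i+1}=v_i-\frac{g_i}5.$$

Obtain $u_{i+1}$ by one move from $u_i$ toward $v_{i+1}$. Put

$$e_i=v_i-u_i,\qquad D_i=\|Y(u_i)-Y(u^*)\|^2+\frac{\|u_i-u^*\|^2}s.$$

We have $\langle g_i,u_i-u^*\rangle\ge D_i$ by (7), and $\|g_i\|^2\le2D_i$ by Cauchy–Schwarz. Therefore

$$\|v_{i+1}-u^*\|^2\le\|v_i-u^*\|^2-\tfrac25D_i+\|e_i\|^2+\tfrac2{25}\|g_i\|^2,$$

$$\|e_{i+1}\|^2\le\tfrac1{16}\|e_i-g_i/5\|^2\le\tfrac18\|e_i\|^2+\tfrac1{200}\|g_i\|^2.$$

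The potential $V_i=\|v_i-u^*\|^2+2\|e_i\|^2$ is at most $2\|u_i-u^*\|^2+4\|e_i\|^2$. It follows that

$$V_{i+1}\le V_i-\tfrac15D_i-\tfrac34\|e_i\|^2\le\Big(1-\frac1{10s}\Big)V_i.$$

Since $V_0\le E^2$, after $\lceil93s\rceil\le94s$ moves we know a point $v$ with $\|v-u^*\|\le E/100$.

**Step 2: reducing the residual.** The point $w'=(7v+w)/8$ is within $E/100$ of

$$\frac{7u^*+w}8=u^*+\frac s8Y(u^*).$$

Return to $u_0$, and run the procedure for parameter $s/8$ three times with target $w'$. Its initial residual is at most $1.01E$. The resulting point $u$ satisfies

$$E_s(u)\le8E_{s/8}(u)\le8\Big(\frac{1.01}{64}+\frac1{100}\Big)E\le\frac E4.$$

Thus $\tau(s)\le94s+3\tau(s/8)$ for $s>1$. Together with $\tau\le32$ on $[0,1]$, induction gives $\tau(s)\le256s$ for $s\ge1/8$. This completes the proof. ∎

**Theorem 3.4.** *There is an absolute constant $C$ such that $\varepsilon_N\le C^{m+1}/\Gamma(N)$ whenever $|\mathcal Q|=m$.*

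*Proof.* **The shape of $r$.** Use the coordinates $(p,q)=(\operatorname{Re}\zeta,|\zeta|^2)$. The set $S$ becomes the convex region $q\ge p^2$ cut by at most $m+1$ half-planes. For $\gamma<\gamma_{\max}$, a point of $S$ nearest to $\gamma$ lies on $\partial\Omega$, and hence on one of their boundary lines.

Each such line meets the convex set in a segment or a ray, if at all. The function $|\gamma-\zeta|^2=\gamma^2-2\gamma p+q$ is affine, so its minimum there is attained at an endpoint. Thus $r(\gamma)$ is the distance to a fixed set of at most $2m+2$ points.

It follows that $[0,\gamma]$ splits into at most $2m+2$ intervals, on each of which

$$r(t)=\sqrt{(t-\sigma)^2+\omega^2}$$

for some $\sigma\in\mathbb R$ and $\omega\ge0$. Considering the longest interval gives

$$\max_{[0,\gamma]}r\ge\frac{\gamma}{4m+4}.\tag{8}$$

**The cost of a solver.** Split each interval further at $\sigma\pm\omega$. We claim that every resulting piece $[t,t']$ satisfies

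$$T(t')\le2^{10}e^{I(t')-I(t)}\,T(t).\tag{9}$$

A piece inside $[\sigma-\omega,\sigma+\omega]$ has length at most $2\omega$ and $r\ge\omega$. Ten applications of Lemma 3.1 prove (9) for it.

For any other piece, let $h<h'$ be the distances from $\sigma$ to its endpoints. Then $h\ge\omega$ and $h>0$. The disc of radius $h'$ centered at the farther endpoint lies in $\Omega$ and contains the piece. Lemma 3.3 applies with $\kappa=(2h'-h)/h$. Moreover,

$$e^{I(t')-I(t)}=\frac{h'+\sqrt{h'^2+\omega^2}}{h+\sqrt{h^2+\omega^2}}\ge\frac{2h'}{3h}\ge\frac\kappa3.$$

This proves (9). There are at most $6m+6$ pieces, so $T(\gamma)\le C_me^{I(\gamma)}$ with $C_m=2^{60(m+1)}$.

**The rate.** Use these solvers in Theorem 3.2. By (5), the points $y^0,\dots,y^n$ cost at most $6C_me^{I(\gamma_n)}$ evaluations. If $N\ge6C_m$, choose the largest $n$ for which this bound is at most $N$. By (5), (8) and Lemma 2.1(ii),

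$$(5m+6)M_n\ge1+\gamma_{n+1}\ge\Gamma\Big(\frac N{6C_m}\Big)\ge\frac{\Gamma(N)}{6C_m}.$$

Since $\varepsilon_N\le2/M_n$, the result follows. If $N<6C_m$, use $\varepsilon_N\le1$ and $\Gamma(N)\le N$. ∎

## 4. Worst-Case Examples

The same integral limits every method, even on rotation problems.

**Theorem 4.1.** *For every quadratic assumption and every $N\ge1$, there is a dimension in which every deterministic method with $N$ evaluations has*

$$\|F(\hat x)\|\ge\frac{R}{14\,\Gamma(N)}$$

*on some rotation problem $F\in\mathcal F$ with $\|x^0-x^*\|=R$.*

*Proof.* Take $x^0=0$ and $R=1$. Let $\Omega_0$ be the component of $\Omega$ containing $0$. By Lemma 2.1, $\Omega$ contains the vertical segment joining any of its points to the conjugate point. Hence $\Omega_0$ is simply connected. Let $\varphi$ map $\Omega_0$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real and increasing on $[0,\gamma_{\max})$.

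**Step 1: $\varphi$ on the real axis.** Fix $0\le\gamma<\gamma_{\max}$, and let $\sigma+i\omega\in S$ be a nearest point to it, with $\omega\ge0$. By Lemma 2.1, the rays $\{\sigma+it:|t|\ge\omega\}$ lie in $S$.

If $\omega>0$, their complement is the conformal image of the unit disc under $w\mapsto\sigma+2\omega w/(1-w^2)$. Its hyperbolic density at $\gamma$ is $1/\sqrt{(\gamma-\sigma)^2+\omega^2}=1/r(\gamma)$. If $\omega=0$, then $\Omega_0$ lies in a half-plane with the same density at $\gamma$. By the Schwarz–Pick lemma, the density of the smaller domain $\Omega_0$ is at least as large:

$$\frac{2\varphi'(\gamma)}{1-\varphi(\gamma)^2}\ge\frac1{r(\gamma)}.$$

Integration gives

$$\varphi(\gamma)\ge\frac{e^{I(\gamma)}-1}{e^{I(\gamma)}+1}.\tag{10}$$

**Step 2: $\varphi$ on a circle.** We claim that $|\varphi(\zeta)|\ge\varphi(\gamma)$ whenever $\zeta\in\Omega_0$ and $|\zeta|=\gamma<\gamma_{\max}$. Assume $\zeta\ne\gamma$. Let $\xi\mapsto\xi^\sharp$ be the reflection exchanging $\zeta$ and $\gamma$. Its axis passes through $0$. Let $H$ be the open side of the axis that contains $\zeta$.

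Reflecting a point of $H$ does not increase its distance to any nonnegative real number. By Lemma 2.1, the reflection therefore maps $\Omega_0\cap H$ into $\Omega_0$.

The function $\overline{\varphi(\xi^\sharp)}/\varphi(\xi)$ is holomorphic on $\Omega_0\cap H$. Its modulus tends to $1$ at points of the axis in $\Omega_0$, including $0$. Its upper limit is at most $1$ on $\partial\Omega_0$ and at infinity, where $|\varphi(\xi)|\to1$. The maximum principle proves the claim.

**Step 3: polynomials.** Let $p$ have degree at most $N$ and $p(0)=1$. Put $\varepsilon=\max_{z\in K}|zp(z)|$ and $q(\zeta)=p(-1/\zeta)/\zeta$. Then $|q|\le\varepsilon$ on $S$, and $q$ vanishes at infinity. Its only pole is at $0$, with order at most $N+1$ and residue $1$.

The maximum principle gives $|q\varphi^{N+1}|\le\varepsilon$ on $\Omega_0$ and $|q|\le\varepsilon$ elsewhere. Integrating $q$ over $|\zeta|=\gamma$ and using Step 2, we obtain

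$$1\le\gamma\,\varepsilon\,\varphi(\gamma)^{-N-1}.$$

Choose $\gamma$ with $e^{I(\gamma)}=2N+3$. By (10), $\varphi(\gamma)^{N+1}\ge1/e$. Also $\gamma\le\Gamma(5N)\le5\Gamma(N)$. Hence

$$\varepsilon\ge\varepsilon_0:=\frac1{14\,\Gamma(N)}.$$

By the minimax theorem, some probability measure $\mu$ on $K$ satisfies $\int|zp(z)|^2d\mu\ge\varepsilon_0^2$ for all these $p$. Only finitely many moments occur, so Carathéodory's theorem lets us take $\mu$ with finitely many atoms $z_j$ and weights $\mu_j$.

Regard $A=\operatorname{diag}(z_j)$ as a real matrix on $\mathbb R^n$. Put $y^*=(\sqrt{\mu_j})_j$ and $h=Ay^*$. Then $\|y^*\|=1$, and

$$\|p(A)h\|\ge\varepsilon_0\quad\text{for all real }p\text{ with }\deg p\le N,\ p(0)=1.\tag{11}$$

**Step 4: arbitrary methods.** Let $W_k=\operatorname{span}(h,Ah,\dots,A^{k-1}h)$. These spaces increase strictly up to $k=N+1$. Otherwise some $W_k$ with $k\le N$ would be invariant. Since $A$ is injective on its range, we would get $h\in AW_k$, contradicting (11).

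Choose an orthonormal basis whose first $k$ vectors span $W_k$ for $k\le N+1$. In this basis, consider

$$F(x)=U(AU^\top x-h),$$

where $U$ has orthonormal columns $u_1,\dots,u_n\in\mathbb R^{n+N+1}$. This is a rotation problem in $\mathcal F$, and $Uy^*$ is a zero of norm one.

We use the standard resisting oracle. After receiving query $k$, choose $u_k$ orthogonal to all queries so far and to the earlier columns. Once the method has stopped, choose the remaining columns orthogonal to all queries and to $\hat x$. Then $U^\top$ maps query $k$ into $W_{k-1}$, so its answer depends only on $u_1,\dots,u_k$. Finally $U^\top\hat x\in W_N$, and (11) gives $\|F(\hat x)\|\ge\varepsilon_0$. ∎

Combining the upper and lower bounds gives the classification.

**Theorem 4.2.** *A quadratic assumption is tractable if and only if $\mathcal F$ contains no repeller and no shear. Moreover, $\varepsilon_N=O(N^{-\nu})$ for some $\nu>0$ if and only if $\gamma_{\max}=\infty$ and $I(\gamma)=O(\ln\gamma)$ as $\gamma\to\infty$.*

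*Proof.* Suppose both maps are excluded. By Lemma 2.1, $r$ is positive and unbounded. By (5), $\gamma_n\to\infty$ and $\sup_nr(\gamma_n)=\infty$. Then (6) gives $\varepsilon_N\to0$.

If $\mathcal F$ contains a repeller, then $\Gamma$ is bounded and Theorem 4.1 rules out tractability.

If $\mathcal F$ contains a shear, it contains $F(x)=\lambda(1-\langle e,x\rangle)g$ for all orthonormal $e,g$. This operator vanishes at $e$. Take $x^0=0$, fix $g$, and answer every query by $\lambda g$. In dimension $N+3$, we can afterwards choose $e$ orthogonal to $g$, to the queries and to the output. Thus $\varepsilon_N\ge\lambda$.

The last statement follows from Theorems 3.2 and 4.1. ∎

Tractable assumptions can allow nonconvex solution sets. For example, if $f$ is $\theta$-Lipschitz, then $F(x)=\frac12(0,x_2-f(x_1))$ satisfies the last row of Table 1, and its zero set is the graph of $f$. Separated solutions, however, are impossible. The argument is related to the connectedness results of Gowda & Sznajder (1999).

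**Corollary 4.3.** *Under a tractable quadratic assumption, an isolated zero of $F\in\mathcal F$ is its only zero.*

*Proof.* Let $x^*\ne y^*$ be zeros. The image of the segment $[x^*,y^*]$ under $(\mathrm{Id}+\gamma F)^{-1}$ is a path joining them. By (4), $\|F\|\le\|x^*-y^*\|/r(\gamma)$ along this path. The path crosses every sphere around $x^*$ of radius less than $\|x^*-y^*\|$. Since $r$ is unbounded, compactness gives a zero on every such sphere. ∎

## 5. When Negative Comonotonicity Is Necessary

Method (NEG) uses growing memory, and its analysis uses inequalities between iterates. Removing either feature brings back negative comonotonicity.

### 5.1. Constant-Coefficient Methods

A *stationary method* stores finitely many vectors. Its operations are evaluations of $F$ and linear combinations with fixed real coefficients. It initializes the vectors from $x^0$ by finitely many such operations and then repeats one fixed finite sequence of them. Its iterate $x^k$ is a designated vector after $k$ repetitions.

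This includes constant-stepsize extragradient, optimistic gradient, and their multistep and momentum variants. The method *converges on $\mathcal F$* if $F(x^k)\to0$ for every $x^0$ and every $F\in\mathcal F$ that has a zero.

**Theorem 5.1.** *Some stationary method converges on $\mathcal F$ if and only if $\mathcal F$ contains no repeller and there is $\rho<\infty$ such that every $F\in\mathcal F$ is $\rho$-negative comonotone.*

*Proof.* **Necessity.** We study characteristic roots, as in Arjevani et al. (2016). Run the method from $x^0=0$ on $F(x)=z(x-1)$, $x\in\mathbb C$. The state, augmented by the constant $1$, evolves by a matrix $M(z)$ with polynomial entries. The errors $p_k(z)=1-x^k$ are polynomials with $p_k(0)=1$, and

$$\sum_{k\ge0}p_k(z)t^k=\frac{P(t,z)}{B(t,z)}$$

for coprime polynomials $P,B$. Since $B$ divides $\det(\mathrm{Id}-tM(z))$, we may normalize $B(0,z)=1$. At $z=0$ the series equals $1/(1-t)$, so $B(1,0)=0$.

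For $z\in K\setminus\{0\}$ we have $p_k(z)\to0$, so the sum has no pole in $|t|\le1$. Coprime polynomials in two variables have finitely many common zeros. Hence

$$B(\cdot,z)\text{ has no root in }|t|\le1\text{ for all but finitely many }z\in K.\tag{12}$$

For small $z$, let $t_1(z),\dots,t_\ell(z)$ be the roots near $1$, with multiplicity. By the residue formula, $H(z)=\sum_j\log t_j(z)$ is holomorphic, and $H(0)=0$. By (12), $\operatorname{Re}H(z)>0$ for all small nonzero $z\in K$.

The set $K$ contains the right half of the unit disc. The leading term of $H$ must therefore be $\alpha z$ with $\alpha>0$. It follows that $\operatorname{Re}z\ge-\rho|z|^2$ for some $\rho$ and all small $z\in K$. After increasing $\rho$, this holds on all of $K$. Equivalently, $\operatorname{Re}\zeta\le\rho$ on $S$, which gives (1).

Suppose now that $-\lambda\in K$ for some $\lambda>0$. Also $\lambda\in K$, and the inequalities defining $K$ are affine in $\operatorname{Re}z$ on the circle $|z|=\lambda$. The whole circle therefore lies in $K$.

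Let $\varrho(z)$ be the spectral radius of the companion matrix of $w^nB(1/w,z)$, where $n=\deg_tB$. The spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). By (12), $\varrho<1$ almost everywhere on the circle. But $\varrho(0)\ge1$, a contradiction.

**Sufficiency.** We use a hybrid step of the type introduced by Solodov & Svaiter (1999). Fix $\gamma>4\rho$. Since $\gamma_{\max}=\infty$, Lemma 3.1 provides a $\gamma$-solver with fixed coefficients. Run it $j$ times from $x^k$ with target $x^k$. This gives $y$ whose residual $e=y+\gamma F(y)-x^k$ satisfies

$$\|e\|\le4^{-j}\gamma\|F(x^k)\|,\qquad\|F(x^k)\|\le(1+\gamma)\|F(y)\|+\|e\|.$$

The second bound is Lipschitz continuity. For a large enough $j$ depending only on $\gamma$, these imply $\|e\|\le\frac\gamma4\|F(y)\|$. By (1),

$$\langle F(y),x^k-x^*\rangle\ge\Big(\frac{3\gamma}4-\rho\Big)\|F(y)\|^2\ge\frac\gamma2\|F(y)\|^2.$$

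The update $x^{k+1}=x^k-\frac\gamma2F(y)$ thus decreases $\|x^k-x^*\|^2$ by at least $\frac{\gamma^2}4\|F(y)\|^2$. Since $\|F(x^k)\|\le(1+\frac54\gamma)\|F(y)\|$, we get $\sum_k\|F(x^k)\|^2<\infty$. ∎

### 5.2. Assumptions Relative to a Solution

The *star version* of (2) keeps Lipschitz continuity for all pairs but imposes the inequalities in $\mathcal Q$ only for $y=x^*$. Its tractability is defined as before.

We use a theorem of Benyamini & Sternfeld (1983): for some $k_0<\infty$, there is a $k_0$-Lipschitz map from the closed unit ball of $\ell^2$ onto its unit sphere that fixes the sphere pointwise. One may take $k_0=29$ (Baronti et al., 2003).

**Theorem 5.2.** *If the star version of a quadratic assumption is tractable, then it implies $\rho$-star-negative comonotonicity with $\rho=k_0/L$.*

*Proof.* Otherwise some $\zeta_0\in S$ has $k:=\operatorname{Re}\zeta_0>k_0$. Fix $R\ge|\zeta_0|$ such that $k_0+(1+k_0)/R\le k$. Extend the retraction by the identity outside the ball. This gives a $k_0$-Lipschitz map $G:\ell^2\to\ell^2$ with $\|G(v)\|=\max\{1,\|v\|\}$.

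**The answers.** Run any method from $x^0=0$ in dimension $2N+3$, and treat its output as one more query. Maintain a linear isometry $U$ from a subspace of this space into $\ell^2$. At a query $x$, extend $U$ so that its domain contains $x$, and then so that its range contains $G(Ux)$. Answer $U^{-1}G(Ux)/k$, which has norm at least $1/k$.

At the end, some unit vector $e$ is orthogonal to the domain of $U$. Extend $U$ to $e^\perp$.

**The operator.** For $v\in e^\perp$, define

$$\widehat G(v)=U^*G(Uv)-\|(\mathrm{Id}-UU^*)G(Uv)\|\,e.$$

This map is $k_0$-Lipschitz, has norm $\max\{1,\|v\|\}$, and equals $v$ when $\|v\|\ge1$. For $x=v+te$, put $\mu=\max\{0,1-t/R\}$ and

$$F(x)=\frac\mu k\,\widehat G\Big(\frac v\mu\Big),\qquad\text{with }F(x)=\frac vk\text{ when }\mu=0.$$

This operator agrees with all the answers and vanishes at $x^*=Re$.

The map $\mu\widehat G(v/\mu)$ is $k_0$-Lipschitz in $v$. As a function of $\mu$, it is constant for $\mu\le\|v\|$ and $(1+k_0)$-Lipschitz for $\mu\ge\|v\|$. By the choice of $R$, the operator $F$ is 1-Lipschitz.

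**The inequalities.** If $\|v\|\ge\mu$, then $F(x)=v/k$. The pair $x,x^*$ is then monotone and satisfies the Lipschitz bound, so it satisfies (2).

If $\|v\|<\mu$, then $\|F(x)\|=\mu/k$ and $R-t=R\mu$. Since $\langle F(x),e\rangle\le0$,

$$\langle F(x),x-x^*\rangle\ge-\frac{\mu\|v\|}k\ge-k\|F(x)\|^2,\qquad\|x-x^*\|\ge R\mu\ge|\zeta_0|\,\|F(x)\|.$$

Hence, for every $\gamma\ge0$,

$$\|x-x^*+\gamma F(x)\|\ge|\gamma-\zeta_0|\,\|F(x)\|\ge r(\gamma)\|F(x)\|.$$

By Lemma 2.1, the star assumption holds. The output has $\|F(\hat x)\|/R\ge1/(kR)$, and this bound does not depend on $N$. So the star version is not tractable. ∎

Conversely, $\rho L<1$ suffices for tractability (Alacaoglu et al., 2024). Up to an absolute factor in $\rho$, the weak Minty condition is therefore the weakest tractable star assumption in this family.

## 6. Discussion

For Lipschitz quadratic relaxations of monotonicity, the weakest workable assumption depends on what the method may use. Stationary methods require negative comonotonicity, and star assumptions require the weak Minty condition. With inequalities for all pairs and unrestricted deterministic methods, only repellers and shears have to be excluded. The last row of Table 1 separates these settings. It admits a polynomial rate, no stationary method converges on it, and its star version is intractable.

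Several quantitative gaps remain. The constant in Theorem 3.4 is large and exponential in $m$. For infinite families, we do not know the best exponent that can replace $4$ in the comparison with rotation problems. The best constant in Theorem 5.2 lies between $1$ and $k_0$. Randomized methods and constrained problems are not treated here.

Finally, Corollary 4.3 shows that no tractable all-pairs assumption of the form (2) covers problems with several isolated solutions. A theory for such problems must use other information, such as star conditions, gradient structure, or inequalities involving more than two points.
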